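\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gO}{\mathcal{O}}

\title[Polylogarithmic mixing of noise-free sampling]{Polylogarithmic Mixing for Gaussians via Scheduled Regularized Wasserstein Proximals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The backwards regularized Wasserstein proximal (BRWP) scheme is a deterministic sampler. For a $d$-dimensional Gaussian target with condition number $\kappa$, Tan, Osher and Li bounded its total variation $\delta$-mixing time by $\gO(\kappa^{3/2}\log(\kappa\sqrt d/\delta))$, measured against a biased stationary law. We show that the polynomial dependence on $\kappa$ and the bias both disappear when the step-size and the regularization follow a schedule fixed in advance. From a concentrated Gaussian start, the same iteration comes within $\delta$ of the true target in $\gO(\ell\log(\kappa\ell))$ steps, where $\ell=2+\log(d/\delta)$. It uses no momentum and no preconditioner, and it needs only bounds on the spectrum. If the temperature is also scheduled, a polylogarithmic number of steps suffices from every centered nondegenerate Gaussian, whether or not its covariance commutes with that of the target. The main ingredient is that BRWP steps with geometrically growing regularization take the square root of the current covariance to exponential accuracy. Like the original theorem, these results concern the exact evolution of the law.
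\end{abstract}
\maketitle

\section{Introduction}
The cost of sampling from a Gibbs density $\pi\propto\exp(-V/\beta)$ usually depends strongly on conditioning. If $mI\preceq\nabla^2V\preceq LI$, an explicit method is stable for step-sizes of order $1/L$, while the flattest direction needs time $1/m$ to relax. This leads to iteration counts of order $\kappa=L/m$, or $\sqrt\kappa$ with acceleration.

Score based methods replace the noise of Langevin dynamics by the score of the current law. The BRWP scheme of \citet{tan2023} takes this score from the regularized Wasserstein proximal of \citet{li2023}. Their main result (Theorem~2 and Corollary~1 there) treats centered Gaussian target and initial laws with commuting covariances. With constant parameters and a suitable isotropic start, it gives the mixing time $\gO(\kappa^{3/2}\log(\kappa\sqrt d/\delta))$. The limit law has smaller variance than the target.

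Several extensions have followed. \citet{han2024a} analyze a tensor train variant, including its Gaussian mixing time. \citet{han2024b} prove decay of the Kullback--Leibler (KL) divergence, up to a discretization error, for strongly log-concave targets under uniform assumptions on the iterates. \citet{tan2025} add a preconditioner and prove discrete-time KL decay for Gaussians. \citet{tan2026} add momentum and obtain asymptotic rates of square-root type for commuting Gaussians. To our knowledge, all bounds for this family of methods are polynomial in $\kappa$, unless a preconditioner adapted to the target is supplied.

Varying the step-size is another route to acceleration. It goes back to Chebyshev iteration \citep{young1953} and has recently been developed for convex and Wasserstein optimization \citep{altschuler2023,park2025}, where it lowers the exponent of $\kappa$. Diffusion samplers avoid the dependence on $\kappa$ for Gaussians \citep{perbost2026}, but they are given the scores of noised versions of the target. BRWP is given the potential and its own current law.

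In this work, we prove that a schedule of positive parameters reduces the Gaussian mixing time of BRWP from a power of $\kappa$ to a logarithm of $\kappa$, with the error measured against the true target (Theorem~\ref{thm:main}). The gain comes from the nonlinearity of the score term far from equilibrium. A single long step writes $(\nabla^2V)^2$ into the covariance, up to a scalar and a small shift. The interaction term then takes a square root and an inverse. We first recall the scheme and the distances that we use.

\subsection{Definitions}
For $T,\beta>0$, the regularized Wasserstein proximal of a probability measure $\rho$ is the density
\begin{equation}\label{eq:kernel}
\mathcal K_{T,\beta}\rho(x)=\int\frac{\exp\big(-\frac1{2\beta}(V(x)+\frac{\|x-y\|^2}{2T})\big)}{\int\exp\big(-\frac1{2\beta}(V(z)+\frac{\|z-y\|^2}{2T})\big)\,dz}\,\rho(dy).
\end{equation}

\begin{definition}[Schedule and mixing time]
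A \emph{schedule} is a finite sequence of triples $(\eta_k,T_k,\beta_k)$ of positive numbers. The corresponding BRWP iteration is
\begin{equation}\label{eq:brwp}
X_{k+1}=X_k-\eta_k\nabla V(X_k)-\eta_k\beta_k\nabla\log\mathcal K_{T_k,\beta_k}\rho_k(X_k),\qquad X_k\sim\rho_k.
\end{equation}
The schedule has \emph{fixed temperature} if $\beta_k=\beta$ for all $k$. Its \emph{$\delta$-mixing time} is $t_{\rm mix}(\delta)=\min\{k\mid\TV(\rho_k,\pi)\le\delta\}$.
\end{definition}

We compare positive definite matrices using
\[
\dist(Y,Y')=\|\log(Y^{-1/2}Y'Y^{-1/2})\|_F.
\]
This is the geodesic distance of the Riemannian metric $\|H\|_Y=\|Y^{-1/2}HY^{-1/2}\|_F$. Every congruence $Y\mapsto MYM^\top$ with $M$ invertible is an isometry \citep[Ch.~6]{bhatia2007}. We write $\|\cdot\|$ for the operator norm and $\cond Y=\|Y\|\|Y^{-1}\|$. The letter $C$ and the $\gO$ notation stand for absolute constants, which may change from line to line.

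\subsection{Closed Form Gaussian Evolution}
From now on $V(x)=\frac12x^\top Ax$ with $mI\preceq A\preceq LI$, so that $\pi=\gN(0,\beta A^{-1})$. The following formula is a Gaussian integration and holds for every $T>0$.

\begin{proposition}[{\citealp[Sec.~2.2 and App.~A]{tan2023}}]
A BRWP step with parameters $(\eta,T,b)$ sends $\gN(0,S)$ to $\gN(0,MSM)$, where
\begin{equation}\label{eq:M}
M=I-\eta A+\eta b\,K(S+2bTK)^{-1}K,\qquad K=I+TA.
\end{equation}
\end{proposition}

We write $\rho_k=\gN(0,\Sigma_k)$. The matrix $M$ is unchanged when $(A,S,\eta,T,b)$ is replaced by $(A/m,mS/\beta,m\eta,mT,b/\beta)$. Outside the statements of Section~\ref{sec:mixing}, we therefore normalize to
\[
\beta=1,\qquad I\preceq A\preceq\kappa I.
\]
The initial covariance satisfies $sI\preceq\Sigma_0\preceq\kappa_0sI$ for known $s>0$ and $\kappa_0\ge1$.

\section{Scheduling the Regularization}
This section identifies the operations that BRWP performs on a concentrated Gaussian and assembles them into a schedule. We then state the mixing time bounds. Complete proofs are in the appendices.

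\subsection{Elementary Moves}
Let $S=\varepsilon Y$ and $b=1$ in (\ref{eq:M}). Three choices of parameters have simple limits as $\varepsilon\to0$.

\textbf{Diffusion.} For $p,q>0$, take $(\eta,T)=(\varepsilon p,\varepsilon q/2)$. The potential drops out, and $Y$ is replaced by
\[
D_{p,q}(Y)=Y\big(I+p(Y+qI)^{-1}\big)^2.
\]

\textbf{Drift.} For $\alpha\in(0,\frac12]\cup[2\kappa,\infty)$, take $\eta=T=3/\alpha$. The matrix $M$ no longer depends on $Y$, and $Y$ is replaced by
\[
G_\alpha(Y)=\tfrac94(I-A/\alpha)Y(I-A/\alpha).
\]

\textbf{Dilation.} Take $(\eta,T)=(2\varepsilon^{1/4},\varepsilon^{3/4})$. The covariance $\varepsilon Y$ is replaced by $Y$. This step is used only once, at the end.

We call $D_{p,q}$ and $G_\alpha$ \emph{moves}. Their errors accumulate only additively, by the first part of the next lemma.

\begin{lemma}\label{lem:geometry}
Let $Y,Y'$ be positive definite.
\begin{enumerate}
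\item[(i)] Every move $F$ satisfies $\dist(F(Y),F(Y'))\le\dist(Y,Y')$.
\item[(ii)] If $\|E\|\sqrt{\cond Y}\le\frac12$, then $\dist((I+E)Y(I+E)^\top,Y)\le4\|E\|\sqrt{d\cond Y}$.
\item[(iii)] If $\dist(Y,Y')\le1$, then $\TV(\gN(0,Y),\gN(0,Y'))\le\frac12\dist(Y,Y')$.
\end{enumerate}
\end{lemma}

Multiplying $Y$ by a known scalar costs no step, since it only changes the unit $\varepsilon$. The following definition keeps track of these units.

\begin{definition}[Program]
A \emph{program} of length $J$ is a list $(F_j,r_j)_{0\le j<J}$ of moves and positive numbers, chosen independently of $A$. Its iterates and \emph{gains} are
\[
Y_{j+1}=r_jF_j(Y_j),\qquad\lambda_j=\prod_{i<j}r_i^{-1}.
\]
It has \emph{width} $\Gamma\ge2\kappa$ if all move parameters, all gains and all eigenvalues of the $Y_j$ lie in $[1/\Gamma,\Gamma]$, whenever $I\preceq A\preceq\kappa I$ and $I\preceq Y_0\preceq\kappa_0I$.
\end{definition}

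\begin{proposition}[BRWP executes programs]\label{prop:realize}
Consider a program of length $J$ and width $\Gamma$. Let $0<\vartheta<1$, $s\le(\vartheta/(dJ\Gamma))^C$ and $Y_0=\Sigma_0/s$. Run BRWP at fixed temperature, using at step $j$ the parameters of $F_j$ with $\varepsilon=s\lambda_j$. Then
\[
\dist\big(\Sigma_J/(s\lambda_J),Y_J\big)\le\vartheta.
\]
After a dilation step with $\varepsilon=s\lambda_J$, we have $\dist(\Sigma_{J+1},Y_J)\le2\vartheta$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:moves}. It remains to find a short program with output close to $A^{-1}$.

\subsection{Square Roots from Geometric Regularization}
A drift move multiplies the variance in an eigendirection of $A$ by the square of an affine function of the eigenvalue. To reach $A^{-1}$ we need to take a square root. For small $h>0$, consider
\begin{equation}\label{eq:Phi}
\Phi(y)=e^{-4h}D_{e^h-1,1}(y)=e^{-4h}y\Big(\frac{y+e^h}{y+1}\Big)^2.
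\end{equation}
Iterating $\Phi$ corresponds to BRWP with $T_{k+1}=e^{4h}T_k$ and $\eta_k=2(e^h-1)T_k$. Each iteration lowers $\log y$ by about $4h$ when $y$ is large, and by about $2h$ when $y$ is small. Differences of logarithms are therefore roughly halved on the way from large to small values. The next proposition shows that, apart from a holomorphic contribution of the two ends, the error is exponentially small in $1/h$. We write $\Phi^N$ for the $N$-fold composition.

\begin{proposition}\label{prop:sqrt}
There is an absolute constant $C_1\ge1$ with the following property. Let $0<h\le\frac1{10}$, $R\ge2C_1$, $N=\lceil\log(\kappa R^2)/(2h)\rceil$ and $y(x)=\Phi^N(R^2x^2)$. There exist $c\in[1/C_1,C_1]$ and a function $g$, holomorphic on $\{C_1/R\le|x|\le\kappa R/C_1\}$, real for positive $x$ and bounded by $1$ in modulus, such that
\begin{equation}\label{eq:sqrt}
\log y(x)=\log\frac{cx}{\kappa R}+g(x)+\gO(e^{-1/h}),\qquad x\in[\tfrac12,\kappa].
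\end{equation}
Moreover, for $p=1+e^{-h}$ and $q=\kappa^{-1}R^{-3}$,
\begin{equation}\label{eq:invsqrt}
\log D_{p,q}(y(x))=\log\frac{p^2\kappa R}{cx}+\gO(R^{-2}+e^{-1/h}),\qquad x\in[\tfrac12,\kappa].
\end{equation}
\end{proposition}

\begin{proof}[Sketch proof]
Linearize $\Phi$ at its fixed points $0$ and $\infty$. The change of coordinates between the two linearizations is a square root times a function that is $4h$-periodic in the logarithmic variable. This function is holomorphic in a strip of fixed width, so its oscillation is exponentially small. The full proof is in Appendix~\ref{app:sqrt}.
\end{proof}

Nearly constant periodic functions of this kind are classical in the theory of branching processes \citep{karlin1968,dubuc1982,biggins1991}, and we take the idea from there. Geometrically spaced poles were used to approximate root singularities by \citet{newman1964}. The composite rational approximations of \citet{gawlik2018} and \citet{gawlik2019} converge much faster than ours, but they recombine the iterate with $A$ in a way that our moves do not provide.

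Algorithm~\ref{alg:basic} gives the resulting program. Its first stage is Halley's iteration for the matrix sign function \citep[Ch.~5]{higham2008}, applied to $Y^{1/2}$.

\begin{algorithm}
\caption{Basic program}\label{alg:basic}
\textbf{Input:} Bounds $\kappa,\kappa_0$, accuracy $\theta\le e^{-10}$, shift $\alpha\in(0,\frac12]$, margin $R\ge2C_1$.
\begin{algorithmic}[1]
\Statex Set $n=\lceil\log(1/\theta)\rceil$, $h=1/n$ and $n_0=\lceil\log_3(\sqrt{\kappa_0}\log(8/\theta))\rceil$.
\Statex Take $N,c,p,q$ from Proposition~\ref{prop:sqrt}.
\State Repeat $n_0$ times: $Y\gets\frac19D_{8/3,1/3}(Y)$ \Comment{$Y\approx I$}
\State $Y\gets\frac49\alpha^2R^2\,G_\alpha(Y)$ \Comment{$Y\approx R^2(A-\alpha I)^2$}
\State Repeat $N$ times: $Y\gets\Phi(Y)$ \Comment{$Y\approx\frac{c}{\kappa R}(A-\alpha I)$}
\State $Y\gets\frac{c}{p^2\kappa R}D_{p,q}(Y)$ \Comment{$Y\approx(A-\alpha I)^{-1}$}
\end{algorithmic}
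\end{algorithm}

\subsection{Mixing Time: Gaussian}\label{sec:mixing}
We now state the main result in the original units.

\begin{theorem}[Polylogarithmic mixing time for centered Gaussians]\label{thm:main}
Let $0<m\le L$, $\kappa=L/m$, $\beta,s>0$, $\kappa_0\ge1$, $\delta\in(0,1)$ and $\ell=2+\log(d/\delta)$. In each case below there is a schedule of length $k$, depending only on $(m,L,\beta,s,\kappa_0,d,\delta)$, with the following property. For all symmetric matrices $A,\Sigma_0$ with
\[
mI\preceq A\preceq LI,\qquad sI\preceq\frac m\beta\Sigma_0\preceq\kappa_0sI,
\]
the BRWP iteration (\ref{eq:brwp}) started from $\gN(0,\Sigma_0)$ satisfies
\[
\dist(\Sigma_k,\beta A^{-1})\le\delta,\qquad\TV(\rho_k,\pi)\le\delta.
\]
\begin{enumerate}
\item[(a)] If $s\le((\kappa\ell)^\ell\kappa_0)^{-C}$, the schedule has fixed temperature and
\[
k\le C\big(\ell\log(\kappa\ell)+\log\kappa_0\big).
\]
\item[(b)] If $s\le(e^\ell\kappa\kappa_0)^{-C}$, the schedule has fixed temperature and
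\[
k\le C\big(\ell^2+\ell\log\kappa+\log\kappa_0\big).
\]
\item[(c)] For arbitrary $s>0$, the schedule uses at most two temperatures and
\[
k\le C\big(\ell+\log(\kappa\kappa_0(1+s))\big)^2.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
No commutation between $A$ and $\Sigma_0$ is assumed. In (b) the initial variance need only be inverse polynomial in $\kappa,\kappa_0,d$ and $1/\delta$. Case (c) includes every initialization allowed in Theorem~2 of \citet{tan2023}.
\end{remark}

\begin{proof}[Sketch proof]
For (b), execute Algorithm~\ref{alg:basic} with $R=\theta^{-1/2}$ and dilate. For (a), take $R$ only of order $\ell^2$. The end term $g$ in (\ref{eq:sqrt}) is then too large to ignore, and we cancel it with $\gO(\ell)$ drift moves placed at perturbed Chebyshev nodes. For (c), a high temperature makes any initial law concentrated in relative terms. The program then inflates standard deviations by about $R^{3/2}$ and has relative error $\gO(R^{-2})$. This error is small enough for one further step to undo the inflation. The full proof is in Appendix~\ref{app:main}.
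\end{proof}

For very well conditioned targets, finishing with Chebyshev steps removes the factor $\log\ell$.

\begin{corollary}\label{cor:iso}
There are $\sigma>0$ and a fixed temperature schedule, depending only on $(m,L,\beta,d,\delta)$, such that for the initialization $\gN(0,\sigma^2I)$ and every $mI\preceq A\preceq LI$,
\[
t_{\rm mix}(\delta)=\gO\big(\ell\min\{\log(\kappa\ell),\sqrt\kappa\}\big).
\]
\end{corollary}

For fixed $\kappa$, this keeps the $\log(d/\delta)$ dependence of \citet{tan2023}. For fixed $d$ and $\delta$, it replaces $\kappa^{3/2}\log\kappa$ by $\log\kappa$. Their bound is also measured against $\gN(0,\beta(A^{-1}-T^2A))$ with $T=1/(3L)$, whose variance in the stiffest direction is $8/9$ of the correct value. Ours is measured against $\pi$.

Steps far above the usual stability limit are necessary for such a bound.

\begin{proposition}\label{prop:lower}
There is an absolute $\delta_0>0$ with the following property. Let $\kappa\ge4$. Suppose that a schedule of length $k$, run from a fixed centered isotropic Gaussian, gives $\TV(\rho_k,\pi)<\delta_0$ for every $mI\preceq A\preceq LI$. Then $\sum_{j<k}\eta_j>1/(20m)$. In particular, if all $\eta_j\le1/L$, then $k>\kappa/20$.
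\end{proposition}

\begin{remark}[Particles]\label{rem:particles}
For quadratic $V$, the integrand in (\ref{eq:kernel}) is a positive Gaussian function of $y$. It and its $x$-derivatives are bounded and continuous in $y$, locally uniformly in $x$. Weak convergence of laws therefore gives locally uniform convergence of the maps (\ref{eq:brwp}), and hence weak convergence of the next laws. So the particle scheme with exact normalizing constants and independent initial samples converges almost surely to $\rho_k$ as the number of particles grows. We claim no rate for this limit. Each step evaluates $\nabla V$ at every particle, so our iteration counts do not conflict with the gradient query lower bounds of \citet{chewi2023}.
\end{remark}

\section{Conclusion}
The polynomial dependence on the condition number in the Gaussian theory of BRWP can be removed by the choice of parameters alone. With a schedule, the scheme reaches the true target in polylogarithmically many steps. The construction relies on the exact Gaussian evolution and on parameters that range over many orders of magnitude. We have not tested it numerically, and we do not claim that it is efficient with few particles. The following questions remain.

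\textbf{Optimal schedules.} We do not know whether $\log\kappa$ steps are necessary, or whether $\gO(\ell\log(2\kappa))$ steps always suffice.

\textbf{Initialization.} As in the original theorem, the initial law is centered at the minimizer. Polylogarithmic bounds for an unknown mean, or for a wide start at fixed temperature, are open.

\textbf{Finitely many particles and general potentials.} A quantitative form of Remark~\ref{rem:particles} is needed to turn iteration counts into running times. Non-quadratic potentials require a new idea, since a concentrated law probes $V$ only near its minimizer.

\appendix

\section{Execution of programs}\label{app:moves}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
(i) A drift move is an invertible congruence, hence an isometry. For $D=D_{p,q}$ and $y>0$,
\begin{equation}\label{eq:loglip}
\frac{d\log D(y)}{d\log y}=1+\frac{2y}{y+p+q}-\frac{2y}{y+q}\in(-1,1).
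\end{equation}
Work in an eigenbasis of $Y$, with eigenvalues $y_i$. The differential of $D$ at $Y$ multiplies the $(i,j)$ entry of a tangent vector by the divided difference of $D$ at $y_i,y_j$. Measured in the norms $\|\cdot\|_Y$ and $\|\cdot\|_{D(Y)}$, that entry is multiplied by
\[
\frac{D(y_i)-D(y_j)}{y_i-y_j}\sqrt{\frac{y_iy_j}{D(y_i)D(y_j)}}
=\frac{\sinh\big(\frac12\log(D(y_i)/D(y_j))\big)}{\sinh\big(\frac12\log(y_i/y_j)\big)},
\]
with the limiting value when $y_i=y_j$. By (\ref{eq:loglip}) this has modulus at most $1$. Thus $D$ does not increase the length of any curve.

(ii) The singular values of $I+Y^{-1/2}EY^{1/2}$ lie in $[1-t,1+t]$, where $t=\|E\|\sqrt{\cond Y}$. For $t\le\frac12$ we have $|2\log(1\pm t)|\le4t$.

(iii) Let $e^{t_i}$ be the eigenvalues of $Y'^{-1}Y$. Since $|t_i|\le1$, the KL divergence is $\frac12\sum_i(e^{t_i}-1-t_i)\le\frac12\sum_it_i^2$. Now apply Pinsker's inequality.
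\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
Put $\widehat Y_j=\Sigma_j/(s\lambda_j)$, so that $\widehat Y_0=Y_0$. Suppose that $\dist(\widehat Y_j,Y_j)\le1$. Then the spectrum of $\widehat Y_j$ lies in $[1/(e\Gamma),e\Gamma]$. Write $\varepsilon=s\lambda_j\le s\Gamma\le1$.

For a diffusion move, (\ref{eq:M}) reads
\[
M=I-\varepsilon pA+pK(\widehat Y_j+qK)^{-1}K,\qquad K=I+\tfrac12\varepsilon qA.
\]
Its value at $\varepsilon=0$ is $M_0=I+p(\widehat Y_j+qI)^{-1}$. For a drift move, with $T=3/\alpha$ and $K=I+TA$, it reads
\[
M=I-TA+\tfrac12K\Big(K+\frac{\varepsilon}{2T}\widehat Y_j\Big)^{-1}K.
\]
Its value at $\varepsilon=0$ is $M_0=\frac32(I-A/\alpha)$. In both cases $M_0\widehat Y_jM_0=F_j(\widehat Y_j)$ and $\|M_0^{-1}\|\le2$.

Each matrix in these formulas has norm at most $\Gamma^C$, and each matrix that is inverted is at least $\Gamma^{-1}I$. The identity $U^{-1}-W^{-1}=U^{-1}(W-U)W^{-1}$ thus gives $\|M-M_0\|\le\Gamma^Cs$. Also $\widehat Y_{j+1}=r_jM\widehat Y_jM$. Apply Lemma~\ref{lem:geometry}(ii) with $E=M_0^{-1}(M-M_0)$, then congruence invariance and Lemma~\ref{lem:geometry}(i). This gives
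\[
\dist(\widehat Y_{j+1},Y_{j+1})\le\sqrt d\,\Gamma^Cs+\dist(\widehat Y_j,Y_j).
\]
The assumption on $s$, with a large enough exponent, makes Lemma~\ref{lem:geometry}(ii) applicable and the first term at most $\vartheta/J$. The first claim follows by induction.

For the dilation step, $K=I+\varepsilon^{3/4}A$ and
\[
\sqrt\varepsilon M=\sqrt\varepsilon(I-2\varepsilon^{1/4}A)+K\big(K+\tfrac12\varepsilon^{1/4}\widehat Y_J\big)^{-1}K=I+E,\qquad\|E\|\le\Gamma^Cs^{1/4}.
\]
Since $\Sigma_{J+1}=(I+E)\widehat Y_J(I+E)$, Lemma~\ref{lem:geometry}(ii) gives $\dist(\Sigma_{J+1},\widehat Y_J)\le\vartheta$.
\end{proof}

\section{Proof of the square root estimate}\label{app:sqrt}
We prove Proposition~\ref{prop:sqrt}. All constants are uniform in $0<h\le\frac1{10}$.

On $(0,\infty)$ we have $e^{-4h}y\le\Phi(y)\le e^{-2h}y$ and
\[
\frac{d\log\Phi(y)}{d\log y}=1-\frac{2y(e^h-1)}{(y+1)(y+e^h)}\in(0,1).
\]
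So $\Phi$ is increasing, and it is $1$-Lipschitz in logarithmic coordinates. It also maps $\Omega=\mathbb C\setminus(-\infty,0]$ into itself. Indeed,
\[
\Phi(z^2)=e^{-4h}\Big(z+\frac{e^h-1}{z+1/z}\Big)^2,
\]
and the expression in parentheses has positive real part whenever $z$ does.

\textbf{Linearization at zero.} For $|y|\le\frac1{10}$, write $\Phi(y)=ye^{-2h+\xi(y)}$, where
\[
\xi(y)=2\log\Big(1-\frac{(1-e^{-h})y}{1+y}\Big),\qquad|\xi(y)|\le3h|y|.
\]
Then $|\Phi(y)|\le e^{-h}|y|$. The limit $\psi=\lim_je^{2jh}\Phi^j$ therefore exists on this disc, and
\[
\psi(y)=y\exp\sum_{j\ge0}\xi(\Phi^j(y)),\qquad\Big|\sum_{j\ge0}\xi(\Phi^j(y))\Big|\le\frac{3h|y|}{1-e^{-h}}\le4|y|.
\]
The derivative of the sum at $0$ is $-2(1-e^{-h})/(1-e^{-2h})=-2/p$, where $p=1+e^{-h}$. By Cauchy's estimates,
\begin{equation}\label{eq:psi}
\log\psi(y)=\log y-2y/p+\gO(y^2),\qquad0<y\le\tfrac1{20}.
\end{equation}
Every positive orbit enters the disc. The same limit thus defines a positive nondecreasing function on $(0,\infty)$, and $\psi\circ\Phi=e^{-2h}\psi$.

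\textbf{Linearization at infinity.} For $|y|\ge10$, write $\Phi(y)=ye^{-4h+\zeta(y)}$, where
\[
\zeta(y)=2\log\Big(1+\frac{e^h-1}{1+y}\Big),\qquad|\zeta(y)|\le\frac{3h}{|y|}.
\]
Put $\phi_j(w)=\Phi^j(e^{4jh}w)$. Fix $|w|\ge20$ and let $y_i=\Phi^i(e^{4jh}w)$. We claim that $|y_i|\ge\frac12e^{4(j-i)h}|w|$ for $0\le i\le j$. If this holds for all indices below $i$, then
\[
\Big|\sum_{i'<i}\zeta(y_{i'})\Big|\le\frac{6h}{(e^{4h}-1)|w|}\le\frac2{|w|},
\]
which gives the claim at $i$. In particular $\phi_j(w)=we^{t_j(w)}$, with $t_j$ holomorphic and $|t_j(w)|\le2/|w|$.

For $w>0$ and large $j$, the Lipschitz property gives
\[
|\log\phi_{j+1}(w)-\log\phi_j(w)|\le|\zeta(e^{4(j+1)h}w)|,
\]
which is summable. So $\phi_j$ has a positive limit $\phi$ on $(0,\infty)$, and $\Phi(\phi(w))=\phi(e^{-4h}w)$. By Vitali's theorem, $\phi$ extends to $|w|>20$ in the form $we^{t(w)}$, with $t$ holomorphic and $|t(w)|\le2/|w|$.

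\textbf{Local inverses.} Both $\psi(y)$ and $1/\phi(1/y)$ have the form $ye^{f(y)}$ with $|f(y)|\le4|y|$ on $|y|<\frac1{20}$. By Rouch\'e's theorem, such a function takes each value $|v|\le\frac1{80}$ exactly once in $|y|<\frac1{40}$. We obtain holomorphic inverses, real on the real axis:
\begin{align*}
\psi^{-1}(v)&=ve^{f_0(v)},&|f_0(v)|&\le5|v|&&\text{for }|v|\le\tfrac1{80},\\
\phi^{-1}(w)&=we^{f_\infty(w)},&|f_\infty(w)|&\le5/|w|&&\text{for }|w|\ge80.
\end{align*}
Since $\psi$ is nondecreasing and $\psi(\frac1{40})>\frac1{80}$, every $y>0$ with $\psi(y)\le\frac1{80}$ satisfies $y<\frac1{40}$ and $y=\psi^{-1}(\psi(y))$.

\textbf{The periodic factor.} For real $t$ put
\[
u(t)=\log\psi(\phi(e^t))-t/2.
\]
The two functional equations give $u(t-4h)=u(t)$. The maps $H_j=e^{2jh}\Phi^j\circ\phi_j$ send $\Omega$ into $\Omega$. They converge to $\psi\circ\phi$ on $(0,\infty)$, because $e^{2jh}\Phi^j$ is $1$-Lipschitz in logarithmic coordinates.

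Hence the functions $\log H_j(e^t)-t/2$ are holomorphic on $|\Im t|<\pi$, have imaginary parts bounded by $3\pi/2$, and converge to $u$ on $\R$. Such a family is locally bounded. By Vitali's theorem, $u$ extends to a periodic holomorphic function on the strip, with $|\Im u|\le3\pi/2$.

Write $u(t)=\sum_{j\in\mathbb Z}u_je^{\mathrm ij\omega t}$ with $\omega=\pi/(2h)$. Since $u$ is real on $\R$, the $j$-th Fourier coefficient of $\Im u(\cdot+\mathrm i\tau)$ is $\mathrm iu_j\sinh(j\omega\tau)$. Letting $\tau\uparrow\pi$ gives
\begin{equation}\label{eq:ripple}
\sup_{\R}|u-u_0|\le3\pi\sum_{j\ge1}\frac1{\sinh(j\pi^2/(2h))}\le e^{-1/h}.
\end{equation}

We also need $|u_0|\le C$. We have $\phi(20)\in[10,40]$. For $j=\lceil3/h\rceil$, the point $y=\Phi^j(\phi(20))$ lies in $[10e^{-13},\frac1{10}]$. So $\psi(\phi(20))=e^{2jh}\psi(y)$ lies between two positive absolute constants. The bound on $u_0$ follows from (\ref{eq:ripple}).

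\textbf{Conclusion of the proof.} Set $c=\kappa R^2e^{u_0-2Nh}$. By the choice of $N$, it lies between two positive absolute constants. Define
\[
v(x)=\frac{cx}{\kappa R}e^{f_\infty(R^2x^2)/2},\qquad g(x)=\tfrac12f_\infty(R^2x^2)+f_0(v(x)).
\]
Choose $C_1$ so large that $c\in[1/C_1,C_1]$, and that $|R^2x^2|\ge100$ and $|v(x)|\le\frac1{200}$ on $C_1/R\le|x|\le\kappa R/C_1$. On this annulus $g$ is holomorphic, real for positive $x$, and bounded by $1$. The annulus contains $[\frac12,\kappa]$.

For $x\in[\frac12,\kappa]$, apply (\ref{eq:ripple}) at $e^t=\phi^{-1}(R^2x^2)$. This gives
\begin{equation}\label{eq:key}
\psi(y(x))=e^{-2Nh}\psi(R^2x^2)=v(x)e^{\epsilon(x)},\qquad|\epsilon(x)|\le e^{-1/h}.
\end{equation}
By Cauchy's estimates, $f_0$ has an absolute Lipschitz constant on $|v|\le\frac1{100}$. Applying $\psi^{-1}$ to (\ref{eq:key}) proves (\ref{eq:sqrt}).

In particular, $y=y(x)$ satisfies $y=\gO(1/R)$ and $q/y=\gO(R^{-2})$. We use the identity
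\begin{equation}\label{eq:inversion}
D_{p,q}(y)=\frac{p^2}y\Big(1+\frac{y+q}p\Big)^2\Big(1+\frac qy\Big)^{-2}.
\end{equation}
Together with (\ref{eq:psi}), it gives
\[
\log D_{p,q}(y)=\log\frac{p^2}y+\frac{2y}p+\gO(R^{-2})=\log\frac{p^2}{\psi(y)}+\gO(R^{-2}).
\]
Now (\ref{eq:invsqrt}) follows from (\ref{eq:key}) and $f_\infty(R^2x^2)=\gO(R^{-2})$.\qed

\section{Cancelling the end terms}
Drift moves supply only linear factors with positive zeros outside $[1,\kappa]$. The next lemma shows that quotients of such factors suffice to cancel a small holomorphic error.

\begin{lemma}\label{lem:cheb}
Let $n\ge1$ and $\gamma(x)=\sum_{j\ge1}\gamma_jx^{-j}$, with real coefficients satisfying $|\gamma_j|\le(32n^2)^{-j}$. There are $x_1,\dots,x_n,x_1',\dots,x_n'\in[\frac1{5n^2},\frac12]$ such that
\[
\Big|\sum_{i=1}^n\log\frac{x-x_i}{x-x_i'}-\gamma(x)\Big|\le5^{-n}\qquad\text{for all }x\ge1.
\]
\end{lemma}

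\begin{proof}
Put $\varrho=1/(32n^2)$ and $e^{\gamma(x)}=1+\sum_{j\ge1}e_jx^{-j}$. As a power series in $t=1/x$, this is majorized coefficientwise by
\[
\Big(1-\frac{\varrho t}{1-\varrho t}\Big)^{-1}=1+\frac{\varrho t}{1-2\varrho t}.
\]
Thus $|e_j|\le\frac12(2\varrho)^j$, and
\begin{equation}\label{eq:sixth}
\sum_{j\ge1}|e_j|(4n^2)^j\le\tfrac16.
\end{equation}

Let $\tau(x)$ be the Chebyshev polynomial of degree $n$ evaluated at $4x-1$. Write $\|\cdot\|_\infty$ for the maximum norm on $[0,\frac12]$, so $\|\tau\|_\infty=1$. For a polynomial $f$ of degree at most $n$, put $\mathsf Sf(x)=(f(x)-f(0))/x$. Markov's inequality for polynomials gives
\[
\|\mathsf Sf\|_\infty\le\|f'\|_\infty\le4n^2\|f\|_\infty.
\]

The polynomial $\tilde\tau=\tau+\sum_{j\ge1}e_j\mathsf S^j\tau$ has the same degree and leading coefficient as $\tau$. By (\ref{eq:sixth}), $\|\tilde\tau-\tau\|_\infty\le\frac16$. Since $\tau$ alternates between $\pm1$ at $n+1$ points, $\tilde\tau$ has $n$ zeros $x_i$ in $(0,\frac12)$. Let $x_i'$ be the zeros of $\tau$. At each of these $2n$ points $|\tau|\le\frac16$, while $|\tau(0)|=1$ and $\|\tau'\|_\infty\le4n^2$. So each point is at least $5/(24n^2)\ge1/(5n^2)$.

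For $x\ge1$,
\[
|x^{-j}\tau(x)-\mathsf S^j\tau(x)|=\Big|\sum_{i=0}^{j-1}(\mathsf S^i\tau)(0)\,x^{i-j}\Big|\le(4n^2)^j.
\]
By (\ref{eq:sixth}), $|\tau e^\gamma-\tilde\tau|\le\frac16$ on $[1,\infty)$. There we also have $\tau\ge\frac12(3+\sqrt8)^n\ge\frac125^n$ and $|\gamma|\le\frac1{31}$. Hence $|\tilde\tau/(\tau e^\gamma)-1|\le\frac125^{-n}$, and taking logarithms proves the lemma.
\end{proof}

\section{Proofs of the mixing time bounds}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Normalize to $m=\beta=1$. By Lemma~\ref{lem:geometry}(iii), it suffices to prove the bound on $\dist$. We use the notation of Algorithm~\ref{alg:basic}, and we always choose $\theta$ so that $\sqrt d\,\theta$ is below a small absolute constant.

\textbf{Stage 1.} This stage acts on the square root $z$ of each eigenvalue of $Y$ by
\[
z^+=z\frac{z^2+3}{3z^2+1},\qquad\text{so that}\qquad\frac{z^+-1}{z^++1}=\Big(\frac{z-1}{z+1}\Big)^3.
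\]
Initially $w=(z-1)/(z+1)$ lies in $[0,e^{-1/\sqrt{\kappa_0}}]$. The eigenvalues stay in $[1,\kappa_0]$, and after $n_0$ iterations $w\le\theta/8$. Then $\log z^2=4\operatorname{artanh}w\le\theta$. Consequently,
\[
\dist(Y_{n_0},I)\le\sqrt d\,\theta,\qquad\lambda_{n_0}=9^{n_0}\le9\kappa_0\log^2(8/\theta).
\]

By Lemma~\ref{lem:geometry}(i), replacing $Y_{n_0}$ by $I$ changes every later iterate by at most $\sqrt d\,\theta$ in $\dist$. It changes their spectral bounds by a factor of at most $e$. After this replacement all iterates are functions of $A$, so we can follow one eigenvalue $a\in[1,\kappa]$ at a time. Stage~2 produces $R^2(a-\alpha)^2$, and Stage~3 produces $y(a-\alpha)$, with $a-\alpha\in[\frac12,\kappa]$.

\textbf{The basic program.} Take $R=\theta^{-1/2}$. Since $e^{-1/h}\le\theta$, equation (\ref{eq:invsqrt}) shows that the output satisfies
\begin{equation}\label{eq:basic}
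\dist(Y_J,(A-\alpha I)^{-1})\le C\sqrt d\,\theta,\qquad\dist((A-\alpha I)^{-1},A^{-1})\le2\sqrt d\,\alpha.
\end{equation}
The length is
\begin{equation}\label{eq:length}
J=n_0+N+2=\gO(n^2+n\log\kappa+\log\kappa_0).
\end{equation}
Since $e^{4Nh}\le2\kappa^2R^4$, the final gain is
\begin{equation}\label{eq:gain}
\lambda_J=9^{n_0}\cdot\frac9{4\alpha^2R^2}\cdot e^{4Nh}\cdot\frac{p^2\kappa R}c\le C\kappa_0\kappa^3\alpha^{-2}\theta^{-3/2}\log^2(8/\theta).
\end{equation}
During Stage~3 the eigenvalues lie between $\frac14e^{-4Nh}R^2$ and $\kappa^2R^2$. Together with the explicit move parameters and the four factors in (\ref{eq:gain}), this shows that the program has width $(\kappa\kappa_0/(\alpha\theta))^C$.

\textbf{Case (b).} Take $\alpha=\theta=\delta/(C\sqrt d)$, so that $\dist(Y_J,A^{-1})\le\delta/2$ and $n=\gO(\ell)$. Apply Proposition~\ref{prop:realize} with $\vartheta=\delta/4$. Its hypothesis holds when $s\le(e^\ell\kappa\kappa_0)^{-C}$, and (\ref{eq:length}) gives the number of steps.

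\textbf{Case (a).} Take $\theta=\delta/(C\sqrt d)$, $R=64C_1n^2$ and $\alpha=1/R$. Run Stages~1--3 only. By (\ref{eq:sqrt}), the result is
\[
\frac{ca}{\kappa R}\exp\big(\tilde g(a)+\gO(\theta)\big),\qquad\tilde g(a)=\log\Big(1-\frac1{Ra}\Big)+g(a-1/R).
\]
The function $\tilde g$ is holomorphic on $2C_1/R\le|a|\le\kappa R/(2C_1)$, real for positive $a$, and bounded by $2$. Write its Laurent series as
\[
\tilde g(a)=g_0-2\gamma_1(a)-2\gamma_2(\kappa/a),
\]
where $\gamma_1(x)$ and $\gamma_2(x)$ contain only negative powers of $x$. All coefficients are real. Cauchy's estimates give $|g_0|\le2$, and they bound the $j$-th coefficients of $\gamma_1$ and $\gamma_2$ by $(2C_1/R)^j=(32n^2)^{-j}$.

Let $x_{1i},x_{1i}'$ and $x_{2i},x_{2i}'$ be the points given by Lemma~\ref{lem:cheb} for $\gamma_1$ and $\gamma_2$. Define
\[
P(a)=\prod_{i=1}^n(a-x_{1i})\Big(1-\frac{ax_{2i}}\kappa\Big),\qquad Q(a)=\prod_{i=1}^n(a-x_{1i}')\Big(1-\frac{ax_{2i}'}\kappa\Big).
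\]
For $a\in[1,\kappa]$, both $a$ and $\kappa/a$ are at least $1$. Since $5^{-n}\le\theta$, the lemma gives
\[
\log\frac{P(a)}{Q(a)}=\gamma_1(a)+\gamma_2(\kappa/a)+\gO(\theta).
\]
All zeros of $P$ and $Q$ lie in $[\frac1{5n^2},\frac12]\cup[2\kappa,5\kappa n^2]$. Multiplication by the square of one linear factor is therefore a drift move followed by a rescaling, whose factor lies in $[n^{-C},n^C]$. We append three stages.
\begin{enumerate}
\item[(4)] Multiply by $P(a)^2$ using $2n$ drift moves, and rescale by $\kappa R/(ce^{g_0})$. The result is $aQ(a)^2e^{\gO(\theta)}$. Since $4^{-n}\le Q(a)\le\kappa^n$, it lies in $[1/W,W]$ for $W=(4\kappa)^{2n+1}$.
\item[(5)] Apply $D_{W/\theta,\,\theta/W}$ and rescale by $(\theta/W)^2$. By (\ref{eq:inversion}), the result is $a^{-1}Q(a)^{-2}e^{\gO(\theta)}$.
\item[(6)] Multiply by $Q(a)^2$ using $2n$ drift moves. The result is $a^{-1}e^{\gO(\theta)}$.
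\end{enumerate}
None of these choices depends on $A$ or $\Sigma_0$. The output satisfies $\dist(Y_J,A^{-1})\le\delta/2$ if the constant in the choice of $\theta$ is large enough. The length is $J=n_0+N+4n+2$, where $N=\gO(n\log(\kappa n))$.

The bounds listed in Stages~4--6, and those for Stages~1--3 above, give a width $\Gamma$ with $\log\Gamma=\gO(n\log(\kappa n)+\log\kappa_0)$. Since $n=\gO(\ell)$, Proposition~\ref{prop:realize} with $\vartheta=\delta/4$ proves (a).

\textbf{Case (c).} Put $B=e^\ell\kappa\kappa_0(1+s)$ and $\alpha=\delta/(4\sqrt d)$. We use the basic program with $R=\theta^{-1/2}$, where $\theta\le1/\kappa$ is chosen below.

The matrix (\ref{eq:M}) depends on $(S,b)$ only through $S/b$. So the covariances obtained at temperature $b$ from $\Sigma_0$ are $b$ times those obtained at temperature $1$ from $\Sigma_0/b$. Choose $b$ so large that Proposition~\ref{prop:realize} applies to $s/b$ with $\vartheta=\theta$. Execute the program at temperature $b$, without the dilation. With $\Lambda=s\lambda_J$ and $Z=\Sigma_J/\Lambda$, equation (\ref{eq:basic}) gives
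\[
\dist(Z,(A-\alpha I)^{-1})\le C\sqrt d\,\theta.
\]
In particular, $\|Z\|\le C$, $\|Z^{-1}\|\le C\kappa$ and $\|Z^{-1}-(A-\alpha I)\|\le C\kappa\sqrt d\,\theta$.

Take one more step, with temperature $\Lambda$, regularization $T=\theta$ and step-size $\eta=(1+\Lambda^{-1/2})/\alpha$. With $K=I+\theta A$, the preceding bounds give
\[
K(Z+2\theta K)^{-1}K=A-\alpha I+E_0,\qquad\|E_0\|\le C\kappa^2\sqrt d\,\theta.
\]
The terms in $A$ then cancel in (\ref{eq:M}), leaving
\[
M=(1-\eta\alpha)I+\eta E_0=-\Lambda^{-1/2}(I+E),\qquad E=-\frac{1+\sqrt\Lambda}\alpha E_0.
\]
By (\ref{eq:gain}), $\|E\|\le B^C\theta^{1/4}\log(8/\theta)$, where $C$ does not depend on $\theta$. Choose $\theta=B^{-C'}$ with $C'$ a sufficiently large absolute constant. Since $\Sigma_{J+1}=(I+E)Z(I+E)$, Lemma~\ref{lem:geometry}(ii) and (\ref{eq:basic}) give
\[
\dist(\Sigma_{J+1},A^{-1})\le C\sqrt{d\kappa}\,\|E\|+C\sqrt d\,\theta+\delta/2\le\delta.
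\]
Finally $n=\gO(\log B)$, so (\ref{eq:length}) gives $J+1=\gO(\log^2B)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iso}]
If $\log(\kappa\ell)\le\sqrt\kappa$, use Theorem~\ref{thm:main}(a) with $\kappa_0=1$. Otherwise $\sqrt\kappa=\gO(\log\ell)$, and so $\log^2(2\kappa)=\gO(\ell)$. We then use the steps of \citet{young1953} near equilibrium.

From an isotropic start, the eigendirections of $A$ evolve separately. Let $y$ be the variance belonging to the eigenvalue $a$, and put $w=ay-1$. At $T=0$ and $b=1$, formula (\ref{eq:M}) gives
\[
w^+=(1-2\eta a)w+\frac{\eta^2a^2w^2}{1+w}.
\]
Let $\nu=\lceil\sqrt{2\kappa}\rceil$. Form a block of $\nu$ steps by letting $1/(2\eta_j)$ run through the zeros of the degree $\nu$ Chebyshev polynomial of $[1,2\kappa]$. This polynomial has modulus at least $1+2\nu^2/(2\kappa-1)\ge3$ at the origin. Hence $|\prod_j(1-2\eta_ja)|\le\frac13$ on $[1,\kappa]$.

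Since $2\eta_j\le1$, each step multiplies $|w|$ by at most $2\kappa$ as long as $|w|\le1/(2\kappa)$. The quadratic terms thus contribute at most $(2\kappa)^{C\nu}w^2$ over a block. It follows that a block halves $|w|$ whenever $|w|\le(2\kappa)^{-C'\nu}$, for a large absolute constant $C'$.

Theorem~\ref{thm:main}(a) with $d=\kappa_0=1$ reaches this accuracy for all $a\in[1,\kappa]$ in $\gO(\sqrt\kappa\log^2(2\kappa))=\gO(\sqrt\kappa\,\ell)$ steps, if $\sigma$ is small enough. After $\gO(\ell)$ blocks we have $|w|\le\delta/(4\sqrt d)$. The finitely many steps in these blocks are continuous in $(a,y,T)$ near $T=0$, and $a$ ranges over a compact interval. So running them with a sufficiently small $T>0$ gives $|w|\le\delta/(2\sqrt d)$ for all $a$. Then $\dist(\Sigma_k,A^{-1})\le\delta$, and Lemma~\ref{lem:geometry}(iii) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
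Normalize to $m=\beta=1$, and suppose that $\sum_j\eta_j\le\frac1{20}$. Take $A$ diagonal with first entry $a\in[1,4]$. The variance of the first coordinate evolves by $y^+=M^2y$, where
\[
M=1-\eta a+\frac{\eta b(1+Ta)^2}{y+r},\qquad r=2bT(1+Ta).
\]
Here $M\ge1-\eta a\ge\frac12$, and
\[
\partial_aM=-\eta+\eta\frac{r(y+r/2)}{(y+r)^2}\in[-\eta,0],\qquad y\,\partial_yM\in[-M,0].
\]
So $\log y^+$ is $1$-Lipschitz in $\log y$ and $4\eta$-Lipschitz in $a$. The logarithms of the final variances for $a=1$ and $a=4$ therefore differ by at most $12\sum_j\eta_j\le\frac35$. Those of the target variances differ by $\log4$. For one of the two targets, the logarithm of the first variance is thus wrong by more than $\frac13$. Projecting onto the first coordinate gives
\[
\TV(\rho_k,\pi)\ge\TV\big(\gN(0,1),\gN(0,e^{1/3})\big),
\]
and we take $\delta_0$ to be the right-hand side.
\end{proof}

\end{document}
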